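\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\LARGE{A Short Proof of a Corrected Theorem on Periodic Event-Triggered Synchronization with Communication Delays}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that synchronize over a digital network measure, actuate, and transmit at discrete instants, and their messages arrive late. Garcia, Cao, and Casbeer proposed a periodic event-triggered protocol for identical controllable linear agents on a connected undirected graph. Their main theorem bounds the asymptotic disagreement and keeps the inter-event times above the delay bound. This paper proves that theorem from one variation-of-constants estimate, with its condition on the event threshold in force, three misprints corrected, and the models initialized at the true states. The proof also shows that the threshold condition can hold only for open-loop stable agents. An example shows that the disagreement bound is false if the condition is simply dropped. A second short argument therefore treats unstable agents: the same protocol satisfies the same bound under an explicit smallness condition on the sampling period and the delay. The inter-event bound also holds once the delay bound is small enough, depending on the threshold and the initial disagreement.
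\end{abstract}

\section{Introduction} \label{sec:one}

In event-triggered consensus each agent chooses its own broadcasting instants by comparing a local error with a threshold; see the survey \cite{Survey}. In periodic event-triggered control \cite{Heemels} the comparison is made only at sampling instants. This removes the need for continuous sensing, but the errors are then unsupervised between samples and while messages are in transit.

Synchronization of general linear agents with continuous communication was studied in \cite{Li}, among other works. Event-based broadcasting was analyzed for integrators in \cite{Seyboth}, and for general linear agents that run models of their neighbors in \cite{GCC14} and \cite{GCWC}. The last paper allows small delays and uses continuously monitored, time-dependent thresholds. Periodically checked triggers were studied for integrators in \cite{NC} and, with dynamic triggering rules, for nonlinear agents in \cite{Scheres}. Admissible sampling periods and delays for linear agents with zero-order holds were computed in \cite{Xiao}.

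Garcia, Cao, and Casbeer \cite{GCC} combined models of neighbors, periodic triggering, and time-varying delays. Their main result \cite[Theorem 3]{GCC} asserts an explicit bound on the disagreement and, under a condition on the threshold, inter-event times longer than the delay bound. Its proof expands the derivative of a Lyapunov function in several families of errors and builds on a delay-free theorem and a continuous-time theorem. We know of no other proof for this protocol. All references to \cite{GCC} are to the arXiv version.

The present paper considers the same protocol, with exactly initialized models and the three corrections listed in Section~\ref{sec:two}. The results are the following.
\begin{enumerate}
\item With the threshold condition in force, both conclusions of \cite[Theorem 3]{GCC} follow from one scalar integral inequality that does not involve the triggering rule (Theorem~\ref{th:main}). So does the delay-free theorem, under its own threshold condition. The argument shows that these conditions force the agents to be open-loop stable.
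\item The disagreement bound is worded in \cite{GCC} as if it did not need the threshold condition. In that form it is false (Example 1), so some further hypothesis is unavoidable.
\item For possibly unstable agents, an explicit smallness condition on the sampling period and the delay gives the same disagreement bound, for every threshold and initial state. A second explicit condition, met for small enough delay bounds, gives the inter-event bound (Theorem~\ref{th:small}).
\end{enumerate}

The protocol and the Lyapunov function come from \cite{GCC14}, \cite{GCC}, and the tools are classical. Variation of constants is used for event-triggered consensus in \cite{Seyboth} and \cite{GCWC}. Small-gain estimates and exponential weighting can be found in \cite{DV}. The proof of Theorem~\ref{th:small} is in the spirit of the time-delay approach \cite{LSF}, and it starts from a dissipation inequality of the type used in \cite[Theorem 1]{Xiao}. No result of these works is needed in the proofs.

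Section~\ref{sec:two} describes the protocol. Section~\ref{sec:three} proves the basic estimate, and Section~\ref{sec:four} deduces the theorems of \cite{GCC} from it. Section~\ref{sec:five}, which is independent of these two sections, treats unstable agents. Examples and conclusions follow in Sections~\ref{sec:six} and~\ref{sec:seven}.

\section{Preliminaries} \label{sec:two}

\subsection{Graph Theory}
The communication graph is undirected and connected and has $N\geq2$ nodes. Node $i$ has neighbor set $\mathcal{N}_i$ and degree $N_i$. The adjacency matrix is $\mathcal{A}$, and the Laplacian $\mathcal{L}$ has eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_N$. With $\|\cdot\|$ denoting the Euclidean norm and its induced norm,
\begin{align}
\lambda_2\mathcal{L}\leq\mathcal{L}^2\leq\lambda_N\mathcal{L},\qquad \|\mathcal{A}\|\leq\max_iN_i\leq\lambda_N,\qquad \lambda_N\geq2. \label{eq:graph}
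\end{align}
For the last two inequalities, note that the degrees are the diagonal entries of $\mathcal{L}$ and add up to at least $2(N-1)$.

\subsection{Problem Statement}
The assumptions of this subsection apply throughout. The agents are
\begin{align}
\dot{x}_i=Ax_i+Bu_i,\qquad i=1,\dots,N, \label{eq:agents}
\end{align}
with $(A,B)$ controllable. Symbols without the agent index denote stacked vectors. Let $P>0$ satisfy $PA+A^TP-2PBB^TP+2\alpha P<0$ for some $\alpha>0$, let $c\geq1/\lambda_2$, and put
\begin{align*}
c_1=2c,\quad F=-B^TP,\quad M=F^TF,\quad \kappa=\sqrt{c_1}\|F\|>0,\quad \lambda_P=\lambda_{\min}(P).
\end{align*}
As in \cite{GCC}, define $\hat{\mathcal{L}}=\mathcal{L}\otimes P$, $V=x^T\hat{\mathcal{L}}x$, and
\begin{align*}
\bar{\mathcal{L}}=\mathcal{L}\otimes(PA+A^TP)-c_1\mathcal{L}^2\otimes M,\qquad \beta=\frac{\lambda_{\min\neq0}(-\bar{\mathcal{L}})}{\lambda_{\max}(\hat{\mathcal{L}})}.
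\end{align*}
The matrix $W=c_1\lambda_2M-PA-A^TP$ is positive definite because $c_1\lambda_2\geq2$. In an eigenbasis of $\mathcal{L}$, the nonzero blocks of $-\bar{\mathcal{L}}$ are $\lambda_k(W+c_1(\lambda_k-\lambda_2)M)$, $k\geq2$, and the smallest of them is $\lambda_2W$. Hence $\beta\lambda_N/\lambda_2=\lambda_{\min}(W)/\lambda_{\max}(P)$, which gives
\begin{align}
PA+A^TP\leq c_1\lambda_2M-\gamma P,\qquad \gamma:=\beta\lambda_N/\lambda_2\geq\beta>0. \label{eq:gamma}
\end{align}

\textit{Models and inputs}. The sampling instants are $t_\mu=\mu h$. At some of them, its event times $t_{k_i}$, agent $i$ broadcasts its time-stamped state. Each neighbor receives the message after a delay in $\{h,2h,\dots,d\}$, where $d=ph$. The delay may depend on the message and on the receiver. For $j\in\mathcal{N}_i\cup\{i\}$, the model of agent $i$ kept by agent $j$ is $y_{ij}(t)=e^{A(t-s)}x_i(s)$, where $s$ is the latest event time of $i$ known to $j$ at time $t$. The initialization is left implicit in \cite{GCC}; we count $t=0$ as an event known at once, so $y_{ij}(0)=x_i(0)$. All signals are right-continuous. The inputs are
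\begin{align}
u_i=c_1F\hat{z}_i,\qquad z_i=\sum_{j\in\mathcal{N}_i}(x_i-y_{ji}),\qquad \hat{z}_i(t)=z_i(t_\mu)\ \text{ for } t\in[t_\mu,t_{\mu+1}). \label{eq:inputs}
\end{align}
With $s$ as above, variation of constants gives the models and their errors $e_{ij}=y_{ij}-x_i$:
\begin{align}
y_{ij}(t)=e^{At}x_i(0)+\int_0^se^{A(t-r)}Bu_i(r)\,dr,\qquad e_{ij}(t)=-\int_s^te^{A(t-r)}Bu_i(r)\,dr. \label{eq:voc}
\end{align}

\textit{Events}. Fix $0<\sigma<1$, $b>0$, and $\eta>0$. The triggering rule of \cite{GCC} uses the constants
\begin{gather*}
G=e^{Ah},\qquad H=(G-I)G^{p-1},\qquad \bar{\lambda}=\|\mathcal{A}\|^2\|F\|^2,\qquad E=\int_0^he^{Ar}c_1BF\,dr,\\
\Upsilon=\int_0^d\|e^{Ar}c_1BF\|\,dr,\qquad \Upsilon_h=\int_0^{d-h}\|e^{Ar}c_1BF\|\,dr,\\
V_M=\max\Big\{V(0),\frac{N\eta}{\beta}\Big\},\qquad \rho=\lambda_N\sqrt{\frac{V_M}{\lambda_2\lambda_P}},\qquad b_i=\sqrt{N_iN(N-1)\big(\tfrac{b}{2}+\tfrac{1}{2b}\big)}.
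\end{gather*}
It assumes $b_i\Upsilon<1$, so that one can also define
\begin{align*}
\bar{z}_i=\frac{\rho}{1-b_i\Upsilon},\quad \bar{z}_i'=\frac{\rho}{1-b_i\Upsilon_h},\quad \phi_i=\Upsilon\bar{z}_i,\quad \psi_i=(\|G-I\|\Upsilon_h+\|E\|)\bar{z}_i.
\end{align*}
At $t_\mu$, $\mu\geq1$, agent $i$ forms $e_i=e_{ii}(t_\mu^-)$ and $\breve{z}_i=z_i(t_{\mu-1})-z_i(t_\mu^-)$. It broadcasts if and only if
\begin{align}
\delta_i>\sigma c_1\|Fz_i(t_\mu)\|^2+\eta, \label{eq:trigger}
\end{align}
where
\begin{align}
\delta_i=c_1(1+b)^2\|F\breve{z}_i\|^2+c_1\big(1+\tfrac1b\big)\bar{\lambda}\Big[(\|G^pe_i\|+\phi_i)^2+(1+b)(\|He_i\|+\psi_i)^2\Big]. \label{eq:delta}
\end{align}
Events occur only at sampling instants, so there is no Zeno behavior. If $\|\breve{z}_i\|\leq r$ and $\|e_i\|\leq s$, then $\delta_i$ is at most
\begin{align}
\Delta_i(r,s)=\kappa^2(1+b)^2r^2+c_1\big(1+\tfrac1b\big)\bar{\lambda}\Big[(\|G^p\|s+\phi_i)^2+(1+b)(\|H\|s+\psi_i)^2\Big]. \label{eq:Delta}
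\end{align}

\textit{The claims}. In this notation the threshold condition of \cite[Theorem 3]{GCC} is
\begin{align}
\eta>\Delta_i(\bar{z}_i+\bar{z}_i',\,\Upsilon\bar{z}_i),\qquad i=1,\dots,N, \label{eq:eta}
\end{align}
and the two conclusions are that, for all agents $i,j$ and all events,
\begin{gather}
\limsup_{t\to\infty}\|x_i(t)-x_j(t)\|^2\leq\frac{N\eta}{\beta\lambda_P}, \label{eq:bound}\\
t_{k_i+1}-t_{k_i}>d. \label{eq:dwell}
\end{gather}
Three misprints of \cite{GCC} have been corrected in this description.
\begin{enumerate}
\item The printed formulas divide by $\lambda_{\min}(\hat{\mathcal{L}})$, which is zero. In $\rho$ we use the smallest nonzero eigenvalue, $\lambda_2\lambda_P$.
\item The constants $E$, $\Upsilon$, $\Upsilon_h$ are printed with the gain $c$. They are used as responses to the applied input, as in \cite[eq.~(49)]{GCC}, and that input has gain $c_1$. The printed gain is discussed at the end of Section~\ref{sec:four}.
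\item The factor $\bar{\lambda}$ appears in the printed $\delta_i$ but is missing from the printed threshold condition. Example 2 shows that it cannot be omitted.
\end{enumerate}

\section{Consensus with Arbitrary Broadcasting Instants} \label{sec:three}

The following lemma makes no use of the triggering rule.

\begin{lemma} \label{lm:basic}
Suppose that $\eta\geq4\kappa^2\rho^2$. Then $A$ is Hurwitz. Moreover, for any event times and any nonnegative delays, the agents \eqref{eq:agents} with inputs \eqref{eq:inputs} satisfy $\|z_i(t)\|\leq\rho$ for all $i$ and all $t\geq0$, and $x(t)\to0$.
\end{lemma}

\textit{Proof}. Let $\|v\|_P=\sqrt{v^TPv}$ and $\omega=\kappa^2/\lambda_P$. Then $c_1M\leq\omega P$ and, since $BF=-P^{-1}M$, also $\|Bu_i\|_P\leq\omega\|\hat{z}_i\|_P$. From $\lambda_P\rho^2\geq\lambda_NV_M\geq\lambda_NN\eta/\beta$ and the hypothesis we get $\beta\geq4N\lambda_N\omega$. By \eqref{eq:graph} and \eqref{eq:gamma},
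\begin{align*}
PA+A^TP\leq-(4N-1)\lambda_N\omega P\leq-2aP,\qquad a:=3N\omega.
\end{align*}
Thus $\|e^{At}v\|_P\leq e^{-at}\|v\|_P$ for $t\geq0$, and $A$ is Hurwitz.

The first formula in \eqref{eq:voc} also gives $x_i(t)$, on taking $s=t$. So $z_i(t)-e^{At}z_i(0)$ is a signed sum of $2N_i\leq2N$ integrals of that form. With $f=\max_i\|z_i\|_P$ and $\hat{f}=\max_i\|\hat{z}_i\|_P$, it follows that
\begin{align}
f(t)\leq e^{-at}f(0)+\frac23\int_0^tae^{-a(t-r)}\hat{f}(r)\,dr. \label{eq:key}
\end{align}
For $t\leq t_{\mu+1}$ the integral involves only $f(t_0),\dots,f(t_\mu)$. Induction on $\mu$ therefore gives $f(t)\leq f(0)$ for all $t$. Consequently,
\begin{align*}
\lambda_P\|z_i(t)\|^2\leq f(0)^2\leq x(0)^T(\mathcal{L}^2\otimes P)x(0)\leq\lambda_NV(0)\leq\lambda_P\rho^2.
\end{align*}
Since $f$ is bounded, \eqref{eq:key} also gives $\limsup f\leq\frac23\limsup f$. Hence $f\to0$ and $u\to0$. As $A$ is Hurwitz, $x\to0$. $\bullet$

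\section{Periodic Event Triggered Consensus Under the Threshold Condition} \label{sec:four}

The next statement is \cite[Theorem 3]{GCC}, as corrected in Section~\ref{sec:two}, with all of its hypotheses in force.

\begin{theorem} \label{th:main}
Let the agents \eqref{eq:agents} use the inputs \eqref{eq:inputs} and the triggering rule \eqref{eq:trigger}--\eqref{eq:delta}, with delays at most $d$. If the threshold condition \eqref{eq:eta} holds, then \eqref{eq:bound} and \eqref{eq:dwell} hold. In fact, the left side of \eqref{eq:bound} is zero.
\end{theorem}

\textit{Proof}. Since $\bar{z}_i,\bar{z}_i'\geq\rho$, condition \eqref{eq:eta} gives $\eta>\Delta_i(2\rho,\Upsilon\rho)\geq4\kappa^2\rho^2$. Lemma~\ref{lm:basic} applies, so $x\to0$ and $\|z_i\|\leq\rho$. Consider a sampling instant at most $d$ after the preceding event of agent $i$. There $\|\breve{z}_i\|\leq2\rho$ and, by \eqref{eq:voc}, $\|e_i\|\leq\Upsilon\rho$. Hence $\delta_i\leq\Delta_i(2\rho,\Upsilon\rho)<\eta$, and no event occurs. $\bullet$

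The delay-free result \cite[Theorem 2]{GCC}, with the first two corrections and its own threshold condition, follows in the same way. It does not need the assumption $b_i\Upsilon<1$.

\begin{corollary} \label{cor:nodelay}
Let the delays be zero, put $\breve{e}_i=e_{ii}(t_{\mu-1})-e_i$, and use \eqref{eq:trigger} with
\begin{align*}
\delta_i={}&cN_i\big(b(N-1)+\tfrac{3N-1}{b}\big)\|Fe_i\|^2+c_1(1+2bN_i)\|F\breve{z}_i\|^2\\
&+cN_i\big(\tfrac{N+1}{b}+3b(N-1)\big)\|F\breve{e}_i\|^2.
\end{align*}
Then \eqref{eq:bound} holds and all inter-event times exceed $h$, provided that for every $i$
\begin{align*}
\eta>\Big(2N_i\big(b(N-1)+\tfrac Nb\big)\|E\|^2+(1+2bN_i)(2+b_i\|E\|)^2\Big)\kappa^2\rho^2.
\end{align*}
\end{corollary}

\textit{Proof}. Again $\eta>4\kappa^2\rho^2$, so $x\to0$ and $\|z_i\|\leq\rho$. One period after an event, $\breve{e}_i=-e_i=Ez_i(t_{\mu-1})$ and $\|\breve{z}_i\|\leq2\rho$. Therefore $\delta_i\leq\big(2N_i(b(N-1)+\frac Nb)\|E\|^2+4(1+2bN_i)\big)\kappa^2\rho^2<\eta$. $\bullet$

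\textit{Remark}. Condition \eqref{eq:eta} cannot in general be met by enlarging $\eta$, because its right side is proportional to $V_M\geq N\eta/\beta$. By Lemma~\ref{lm:basic} it has no solution unless $A$ is Hurwitz. This is the reason for Section~\ref{sec:five}.

\textit{Remark}. Suppose that the printed gain $c$ is kept in $E$, $\Upsilon$, and $\Upsilon_h$. The proof of \eqref{eq:bound} in Theorem~\ref{th:main} is unchanged. The error estimate becomes $\|e_i\|\leq2\Upsilon\rho$, so \eqref{eq:dwell} follows when the second argument in \eqref{eq:eta} is doubled. For that variant we do not claim \eqref{eq:dwell} without the doubling.

\section{Periodic Event Triggered Consensus With Small Communication Delays} \label{sec:five}

We now drop \eqref{eq:eta} and allow $A$ to be unstable. The protocol is unchanged. Put $g=e^{\|A\|d}$ and
\begin{align*}
\theta=\sqrt{\frac{b}{1+b}},\qquad \varepsilon_0=gh\kappa\|A\|\sqrt{\frac{\lambda_N}{\gamma\lambda_P}},\qquad \varepsilon_1=ghc_1\lambda_N\|B\|\|F\|.
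\end{align*}

\begin{theorem} \label{th:small}
Let the agents \eqref{eq:agents} use the inputs \eqref{eq:inputs} and the triggering rule \eqref{eq:trigger}--\eqref{eq:delta}, with delays at most $d$. Suppose that
\begin{align}
\Theta:=\theta+\varepsilon_0+(p+1)\varepsilon_1\leq e^{-\gamma d}. \label{eq:small}
\end{align}
Then, for every $\eta>0$ and every $x(0)$,
\begin{align}
V(t)\leq e^{-\theta\gamma t}V(0)+(1-e^{-\theta\gamma t})\frac{N\eta}{\gamma},\qquad t\geq0, \label{eq:V}
\end{align}
and \eqref{eq:bound} holds. Furthermore, \eqref{eq:dwell} holds if, for every $i$,
\begin{align}
\eta\geq\Delta_i\big(\|I-G-N_iE\|z^*,\,\Upsilon z^*\big),\qquad z^*:=\frac{\rho+\sqrt{N\eta}/\kappa}{1-\Theta}. \label{eq:eta2}
\end{align}
If all data other than $h$ and $p$ are fixed, including $\eta$ and $x(0)$, then $b_i\Upsilon<1$, \eqref{eq:small}, and \eqref{eq:eta2} hold whenever $d=ph$ is small enough.
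\end{theorem}

\textit{Proof}. Let $q=(\mathcal{L}\otimes I)x$ and $w=\|u\|/\sqrt{c_1}$, and extend $u$, $w$, and $e_{ii}$ by zero to negative times. Then $w^2=c_1\sum_i\|F\hat{z}_i\|^2$ and $\|q\|^2\leq\lambda_NV/\lambda_P$. Using \eqref{eq:gamma} and $\lambda_2\mathcal{L}\leq\mathcal{L}^2$, and then completing the square, we get
\begin{align}
\dot{V}\leq-\gamma V+c_1\sum_i\big(q_i^TMq_i-2q_i^TM\hat{z}_i\big)\leq-\gamma V+\kappa^2\|q-\hat{z}\|^2-w^2. \label{eq:diss}
\end{align}
For $t\in[t_\mu,t_{\mu+1})$ we split $q(t)-\hat{z}(t)$ into $q(t)-q(t_\mu)$ and $q(t_\mu)-z(t_\mu)$.

For the first part, solve $\dot{q}=(I\otimes A)q+(\mathcal{L}\otimes B)u$ backward from $t$ to $t_\mu$. This gives
\begin{align}
\kappa\|q(t)-q(t_\mu)\|\leq\kappa gh\big(\|A\|\|q(t)\|+\lambda_N\|B\|\|u(t)\|\big)\leq\varepsilon_0\sqrt{\gamma V(t)}+\varepsilon_1w(t). \label{eq:drift}
\end{align}

The second part has components $\sum_{j\in\mathcal{N}_i}e_{ji}(t_\mu)$. Let $s$ be the time stamp used in $y_{ji}(t_\mu)$. If $s<t_\mu-d$, then agent $j$ had no event in $(s,t_\mu-d]$, since its message would have arrived. In that case the interval $[s,t_\mu-d]$ contributes exactly $G^pe_{jj}(t_\mu-d)$ to the error in \eqref{eq:voc}. So, whatever the value of $s$,
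\begin{align}
\|e_{ji}(t_\mu)\|\leq\|G^pe_{jj}(t_\mu-d)\|+gh\|B\|\sum_{l=1}^p\|u_j(t_\mu-lh)\|. \label{eq:err}
\end{align}
At every sampling instant, either $e_{jj}$ is reset to zero or \eqref{eq:trigger} fails for agent $j$. In both cases, by \eqref{eq:delta},
\begin{align*}
\kappa^2\|\mathcal{A}\|^2\|G^pe_{jj}\|^2\leq\theta^2\big(c_1\|Fz_j\|^2+\eta\big).
\end{align*}
The right side of \eqref{eq:err} does not depend on $i$. Hence $\|q(t_\mu)-z(t_\mu)\|$ is at most $\|\mathcal{A}\|$ times the norm of the vector of these right sides, and the triangle inequality gives
\begin{align}
\kappa\|q(t_\mu)-z(t_\mu)\|\leq\theta\sqrt{w(t-d)^2+N\eta}+\varepsilon_1\sum_{l=1}^pw(t-lh). \label{eq:net}
\end{align}

The coefficients on the right of \eqref{eq:drift} and \eqref{eq:net} add up to $\Theta\leq1$. By convexity of the square,
\begin{align*}
\kappa^2\|q(t)-\hat{z}(t)\|^2\leq\varepsilon_0\gamma V(t)+\theta\big(w(t-d)^2+N\eta\big)+\varepsilon_1\sum_{l=0}^pw(t-lh)^2.
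\end{align*}
Substituting this in \eqref{eq:diss} and using $1-\varepsilon_0\geq\theta$, we obtain
\begin{align*}
\dot{V}+\theta\gamma V-\theta N\eta\leq\theta w(t-d)^2+\varepsilon_1\sum_{l=0}^pw(t-lh)^2-w(t)^2.
\end{align*}
Multiply by $e^{\theta\gamma t}$ and integrate over $[0,T]$. Delaying $w$ by at most $d$ multiplies $J=\int_0^Te^{\theta\gamma t}w(t)^2dt$ by at most $e^{\gamma d}$. The right side therefore contributes at most $(\Theta e^{\gamma d}-1)J\leq0$, which proves \eqref{eq:V}. If $\bar{x}$ is the average state, then for any two agents
\begin{align*}
\|x_i-x_j\|^2\leq2\sum_k\|x_k-\bar{x}\|^2\leq\frac{2V}{\lambda_2\lambda_P}.
\end{align*}
Since $\lambda_2\gamma=\lambda_N\beta\geq2\beta$, the bound \eqref{eq:bound} follows.

We turn to the inter-event times. By \eqref{eq:V} we have $V\leq V_M$, so $\|q\|\leq\rho$. Let $Z=\max_{\nu\leq\mu}\|z(t_\nu)\|$. From \eqref{eq:net} and $w\leq\kappa\|\hat{z}\|$ we get $Z\leq\rho+\sqrt{N\eta}/\kappa+\Theta Z$, that is, $Z\leq z^*$ for every $\mu$. Between samples $\dot{z}_i=Az_i+N_iBu_i$, and so
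\begin{align*}
\breve{z}_i=(I-G-N_iE)z_i(t_{\mu-1}).
\end{align*}
At a sampling instant at most $d$ after the preceding event of agent $i$, \eqref{eq:voc} gives $\|e_i\|\leq\Upsilon z^*$. Then $\delta_i\leq\eta$ by \eqref{eq:eta2}, and no event occurs. This proves \eqref{eq:dwell}.

Finally, let $d\to0$. Since $h\leq d$, the quantities $\varepsilon_0$, $(p+1)\varepsilon_1$, $\|G-I\|$, $\|E\|$, $\Upsilon$, and $\Upsilon_h$ are $O(d)$, uniformly in $p$. Thus $\Theta\to\theta<1$, while $z^*$, $\bar{z}_i$, $\|G^p\|$, and $\|H\|$ stay bounded. The right side of the inequality in \eqref{eq:eta2} is then $O(d^2)$, and the last claim follows. $\bullet$

\textit{Remark}. The proof of \eqref{eq:bound} does not presuppose \eqref{eq:dwell}, so several messages of one agent may be in transit at once. The factor $\lambda_N/\lambda_2$ in $\gamma$ is what gives \eqref{eq:bound} for all pairs. Comparing $\|x_i-x_j\|^2$ with a single term of $V$, as in \cite{GCC}, covers adjacent agents only.

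\section{Examples} \label{sec:six}

\textit{Example 1 (the bound \eqref{eq:bound} needs more than $b_i\Upsilon<1$)}. Take $N=2$, $\epsilon=0.01$, and
\begin{align*}
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=I,\quad P=\epsilon I,\quad c=\tfrac12,\quad b=1,\quad \eta=\epsilon^2,\quad h=2\pi,\quad p=2,
\end{align*}
with $\|x_1(0)-x_2(0)\|=2$. Then $\beta=2\epsilon$, $\rho^2=8$, $\Upsilon=4\pi\epsilon$, and $b_i\Upsilon<0.18$. Since $G=I$ and $E=0$, the sampled states and models are constant, and $e_i=\breve{z}_i=0$. Hence $\delta_i=2\epsilon^2\Upsilon^2\bar{z}_i^2<0.4\eta$. No event occurs after time zero, so \eqref{eq:dwell} holds. Yet $\|x_1-x_2\|^2=4$ at every sampling instant, while the right side of \eqref{eq:bound} equals $1$. The same happens with the printed gain $c$, and with the delay-free rule of Corollary~\ref{cor:nodelay}.

\textit{Example 2 (the factor $\bar{\lambda}$ is needed in \eqref{eq:eta})}. Take two scalar agents with $A=-3400$, $B=0.1$, $P=100$, $c=\frac12$, $h=1$, $p=2$, and $x(0)=0$. Choose $b<1$ so that $b_i\Upsilon=0.95$; then $b<10^{-7}$. Here $\kappa^2=\bar{\lambda}=100$, $\beta=6802$, and $\kappa^2\bar{z}_i^2=800\eta/3401$. Up to errors of order $e^{-3400}$, we have $G=H=0$ and $\Upsilon=\Upsilon_h=\|E\|$. Without the factor $\bar{\lambda}$, the right side of \eqref{eq:eta} is less than $4.05\kappa^2\bar{z}_i^2<0.96\eta$, so the printed condition holds. However, the states remain zero and $\delta_i>4.5\kappa^2\bar{z}_i^2>1.05\eta$. Every sampling instant is then an event, and \eqref{eq:dwell} fails. These inequalities hold with either gain in $E$, $\Upsilon$, and $\Upsilon_h$.

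\textit{Example 3 (unstable agents)}. The example of \cite{GCC} has four agents on a path, $h=0.002$, $d=0.014$, and
\begin{align*}
A=\begin{bmatrix}0.2&-0.8\\0.26&0.05\end{bmatrix},\quad B=\begin{bmatrix}0.7\\-1.1\end{bmatrix},\quad P=\begin{bmatrix}0.5859&-0.1575\\-0.1575&0.4274\end{bmatrix}.
\end{align*}
The trace of $A$ is positive, so no $\eta$ satisfies \eqref{eq:eta}. With $c=1/\lambda_2$ and $b=1$ one finds $b_i\Upsilon<0.26$, $\gamma\approx0.24$, $\varepsilon_0\approx0.017$, and $(p+1)\varepsilon_1\approx0.202$. Thus $\Theta<0.93$ and $e^{-\gamma d}>0.99$, and Theorem~\ref{th:small} gives \eqref{eq:bound} for every $\eta$ and $x(0)$. For these agents we claim \eqref{eq:dwell} only for sufficiently small $d$.

\section{Conclusions} \label{sec:seven}
After three misprints are corrected, the main theorem of \cite{GCC}, with its threshold condition in force and exactly initialized models, follows from the single inequality \eqref{eq:key}. That condition excludes unstable agents and cannot simply be removed. Replacing it by \eqref{eq:small} and \eqref{eq:eta2} gives both conclusions for the same protocol and any controllable agents, and these conditions hold when the delay bound is small enough.

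\end{document}
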